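\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{The Strengthened Legendre Condition and Hilbert's Nineteenth Problem for Directional Riemann--Liouville Derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fractional field theories lead to variational integrals that depend on Riemann--Liouville derivatives along several directions. For classical scalar problems, the theorem of De Giorgi and Nash turns a uniform Legendre condition into smoothness of minimizers. We determine in which dimensions this remains true for derivatives of order $\alpha\in(0,1)$. We consider scalar periodic minimizers of $\int [F(D^\alpha_{\theta_1}u,\dots,D^\alpha_{\theta_n}u)-hu]\,dx$ in $m$ variables, where the directions $\theta_j$ span $\R^m$, $h$ is smooth, and $F$ is smooth and uniformly convex, with bounded derivatives of order two and higher. Minimizers are smooth if $m\le2$. For every $m\ge3$ and every $\alpha$ we construct directions, an integrand $F$ and a function $h$ for which the minimizer is singular. As these data vary, the Hausdorff dimensions of the singular sets fill exactly the interval $[0,m-2)$, and unbounded minimizers occur exactly when $m>2+2\alpha$. Unbounded minimizers also occur with the left partial derivatives alone, in all dimensions above an absolute constant, which we do not compute.

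\medskip
\noindent\textbf{AMS Subject Classification:} 26A33; 49N60; 35R11.
\end{abstract}

\section{Introduction}

Derivatives of noninteger order entered the calculus of variations through the work of Riewe on nonconservative mechanics \cite{Riewe}. The theory was later extended to fields, with Lagrangians depending on partial fractional derivatives \cite{AMT,OMT}. A fractional derivative along an oblique direction is not a linear combination of the partial ones. For this reason, models of anomalous transport use derivatives along general families of directions \cite{ER,MBB}.

Lazo and Torres \cite{LT} formulated the fractional Legendre condition in one variable, and named existence and regularity of solutions among the main tasks left in the subject. Bourdin and Ferreira \cite{BF} found a gap in their proof and established the condition for Caputo problems. Existence of minimizers under convexity assumptions is treated in \cite{BOT,FS}. The present paper concerns regularity.

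Classically, the link between the Legendre condition and regularity is Hilbert's nineteenth problem. For a scalar unknown it was solved by De Giorgi and Nash \cite{DG,Nash}: if $F$ is smooth and its Hessian is bounded and uniformly positive, then minimizers of $\int F(\nabla u)\,dx$ are smooth in every dimension (see \cite{Mooney}). The scalar theory survives in other nonlocal settings. There are De Giorgi--Nash theorems for energies given by double integrals \cite{CCV,Kassmann}. The Riesz fractional gradient is the ordinary gradient of a Riesz potential \cite{KS}, so the periodic problem for it reduces to the classical one. The known singular minimizers of smooth uniformly convex integrals involve either a vector unknown \cite{MS,Necas,SY1,SY2} or derivatives of higher order \cite{BS}. To our knowledge, the question for Riemann--Liouville derivatives in several variables has not been settled.

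We show that in this case the scalar theory breaks down, for every order $\alpha\in(0,1)$. Consider all periodic problems with smooth data, a uniformly convex integrand with bounded derivatives of order two and higher, and a finite spanning family of directions in $\R^m$. Then (Corollary~\ref{cor:class}):
\begin{itemize}
\item all minimizers are smooth if and only if $m\le2$;
\item all minimizers are bounded if and only if $m\le 2+2\alpha$;
\item for $m\ge3$, the Hausdorff dimensions of the nonempty singular sets are exactly the numbers in $[0,m-2)$.
\end{itemize}
The positive statements follow by adapting classical arguments. The main result is the construction of singular minimizers (Theorem~\ref{thm:MR}), in which the directions are chosen together with the integrand. Since the domain has no boundary and the data are smooth, these singularities are created by the nonlinearity alone.

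From \v{S}ver\'ak and Yan \cite{SY1,SY2} we take the idea of making the integrand agree to first order with a quadratic null Lagrangian along the solution. Our smoothing of the integrand follows the pattern of \cite[Lemma~2.1]{MS}, and our use of colours is modelled on Assouad's embedding theorem \cite{Assouad}. The new point is the source of the null Lagrangian. Two combinations of left and right derivatives with conjugate symbols always have the same $L^2$ norm. By choosing Fourier phases at random, we obtain a scalar function for which one combination is an embedding near the singular set, while the other varies very little in comparison.

Section~\ref{sec:2} fixes the definitions and states the variational problem. Section~\ref{sec:3} contains the positive results, and the singular minimizers are constructed in Section~\ref{sec:4}. Section~\ref{sec:5} gives examples with partial derivatives only and with Dirichlet conditions. Section~\ref{sec:6} lists what remains open.

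\section{The Riemann--Liouville Fractional Calculus in Several Variables}
\label{sec:2}

Throughout, $0<\alpha<1$ and $\T^m=\R^m/2\pi\Z^m$. We write $H^s$ for the $L^2$ Sobolev spaces, and $a\asymp b$ when $a/b$ lies between two positive constants.

\begin{definition}
The Riemann--Liouville derivative of order $\alpha$ of a Schwartz function $u$ along a vector $\theta\ne0$ is
\begin{equation}
\label{eq:RL}
D^\alpha_\theta u(x)=\frac{\theta\cdot\nabla}{\Gamma(1-\alpha)}\int_0^\infty\frac{u(x-t\theta)}{t^{\alpha}}\,dt
=\frac{\alpha}{\Gamma(1-\alpha)}\int_0^\infty\frac{u(x)-u(x-t\theta)}{t^{1+\alpha}}\,dt .
\end{equation}
The last expression also defines $D^\alpha_\theta u$ for smooth periodic $u$. We put $D^\alpha_0=0$.
\end{definition}

The operator $D_\theta^\alpha$ is the Fourier multiplier with symbol
\[
(i\theta\cdot\xi)^\alpha=|\theta\cdot\xi|^\alpha e^{\frac{i\pi\alpha}{2}\operatorname{sgn}(\theta\cdot\xi)}
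\]
(see \cite{SKM}). It maps $H^s$ to $H^{s-\alpha}$, on $\R^m$ and on $\T^m$, and its adjoint is $D^\alpha_{-\theta}$.

\begin{remark}
If $u$ vanishes outside a box $\prod_j[a_j,b_j]$, then inside the box $D^\alpha_{e_j}u$ and $D^\alpha_{-e_j}u$ are the usual left and right partial derivatives ${}_{a_j}D^\alpha_{x_j}u$ and ${}_{x_j}D^\alpha_{b_j}u$.
\end{remark}

Given vectors $\theta_1,\dots,\theta_n$ that span $\R^m$, we write
\[
D^\alpha u=(D^\alpha_{\theta_1}u,\dots,D^\alpha_{\theta_n}u),\qquad
D^{\alpha*}\sigma=\sum_j D^\alpha_{-\theta_j}\sigma_j .
\]

\begin{definition}
An integrand $F\in C^\infty(\R^n)$ is \emph{regular} if each of its derivatives of order two or higher is bounded, and it satisfies the strengthened Legendre condition $D^2F\ge\lambda I$ on $\R^n$ for some $\lambda>0$. A \emph{regular problem} consists in minimizing
\begin{equation}
\label{eq:J}
J[u]=\int_{\T^m}\bigl[F(D^\alpha u(x))-h(x)u(x)\bigr]\,dx
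\end{equation}
among real functions $u\in H^\alpha(\T^m)$ of mean zero, where the $\theta_j$ span $\R^m$, $F$ is regular, and $h\in C^\infty(\T^m)$ has mean zero. The \emph{singular set} of $u$ is the set of points that are not Lebesgue points of $D^\alpha u$.
\end{definition}

On functions of mean zero, $\|D^\alpha u\|_2\asymp\|u\|_{H^\alpha}$. Thus $J$ is continuous and uniformly convex. It has a unique minimizer, which is the unique admissible solution of the Euler--Lagrange equation
\begin{equation}
\label{eq:EL}
D^{\alpha*}\bigl[DF(D^\alpha u)\bigr]=h .
\end{equation}

\begin{remark}
The minimizer is smooth in every dimension if $F$ is quadratic, as one sees from its Fourier series. For $\alpha=1$ it is smooth for every regular $F$, by the theorem of De Giorgi and Nash.
\end{remark}

\section{The Regularity Implied by the Legendre Condition}
\label{sec:3}

\begin{theorem}
\label{thm:pos}
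Let $u$ be the minimizer of a regular problem.
\begin{enumerate}
\item[(a)] If $m\le2$, then $u\in C^\infty(\T^m)$.
\item[(b)] If $m\ge3$, then $D^\alpha u\in W^{1,q}$ for some $q>2$, and the singular set has Hausdorff dimension less than $m-2$.
\item[(c)] If $m\le2+2\alpha$, then $u$ is continuous.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\Pi_l$ be the Fourier projection onto the frequencies $0<|\xi|\le l$, and let $u_l$ minimize $J$ on the range of $\Pi_l$. Put $p=D^\alpha u$ and $p_l=D^\alpha u_l$. Then
$\frac\lambda2\|p_l-p\|_2^2\le J[\Pi_lu]-J[u]\to0$.
Testing the equation of $u_l$ with $\partial^{2\beta}u_l$, $|\beta|=k\ge1$, and using the chain rule, we get
\begin{equation}
\label{eq:gal}
\|\nabla^kp_l\|_2\le C_k+C_k\sum\bigl\|\,|\nabla^{k_1}p_l|\cdots|\nabla^{k_r}p_l|\,\bigr\|_2 ,
\end{equation}
where the sum is over $r\ge2$ and $k_i\ge1$ with $k_1+\dots+k_r=k$. For $k=1$ the sum is empty, so $p\in H^1$. Put $g=\partial_ip$ and $P=D^2F(p)$. Then $D^{\alpha*}(Pg)=\partial_ih$.

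(a) Test this equation and its analogue for $u_l$ with $\partial_i(u_l-\Pi_lu)$, and subtract. This gives
\[
\lambda\|\partial_ip_l-\Pi_lg\|_2\le\|Pg-D^2F(p_l)\Pi_lg\|_2\to0 ,
\]
so $\nabla p_l$ converges in $L^2$. For $m\le2$ we have Ladyzhenskaya's inequality $\|v\|_4^2\le C\|v\|_2\|v\|_{H^1}$. Applying it to $(I-\Pi_{l_0})\nabla p_l$ with $l_0$ large, we obtain $\|\nabla p_l\|_4^2\le\varepsilon\|\nabla^2p_l\|_2+C_\varepsilon$ for every $\varepsilon>0$. By \eqref{eq:gal}, $p_l$ is bounded in $H^2$.

Suppose that $p_l$ is bounded in $H^{k-1}$, with $k\ge3$. In each product in \eqref{eq:gal}, the factors of order at most $k-2$ are bounded in every $L^q$, $q<\infty$. At most one factor has order $k-1$, and its $L^4$ norm is at most $C\|\nabla^kp_l\|_2^{1/2}$. Hence $p_l$ is bounded in $H^k$, and (a) follows by induction.

(b) We use the argument of Meyers \cite{Meyers}. Let $\Pi$ be the orthogonal projection in $L^2$ onto the range of $D^\alpha$. Its symbol is homogeneous of degree zero and $\alpha$-H\"older on the unit sphere. By mollification on the sphere, it is a sum over $j\ge0$ of symbols of size $O(2^{-\alpha j})$ whose $C^m$ norms on the sphere are $O(2^{mj})$. The corresponding operators have norm $O(2^{-\alpha j})$ on $L^2$, and norm $O(2^{mj})$ on $L^4$ by the periodic form of Mikhlin's theorem \cite{Grafakos}. By interpolation, $\Pi$ is bounded on $L^q$ for some $q>2$. Interpolating again, its norm tends to $1$ as $q\downarrow2$.

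Let $P\le\Lambda I$. The function $g_0=\Pi(Pg)=D^\alpha(D^{\alpha*}D^\alpha)^{-1}\partial_ih$ is smooth, and
\[
g=\Pi\bigl((I-P/\Lambda)g\bigr)+g_0/\Lambda .
\]
The right side is a contraction both in $L^2$ and in $L^q$ when $q\in(2,3)$ is close to $2$. So $g\in L^q$. Finally, the non-Lebesgue points of a $W^{1,q}$ function form a set of dimension at most $m-q$ \cite[Sections~4.7--4.8]{EG}.

(c) Only the case $m=3$, $\alpha\ge\frac12$ remains. By (b), $p\in L^r$ for some $r>6$. The difference $u(\cdot+t\theta_j)-u$ is the convolution of $D^\alpha_{\theta_j}u$, along $\theta_j$, with the kernel $((s+t)_+^{\alpha-1}-s_+^{\alpha-1})/\Gamma(\alpha)$, whose $L^1$ norm is $C|t|^\alpha$. So $u$ lies in the Besov space $B^\alpha_{r,\infty}$, which consists of continuous functions because $\alpha r>3$.
\end{proof}

\section{Singular Minimizers}
\label{sec:4}

In this section we fix
\begin{equation}
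\label{eq:par}
m\ge3,\qquad \gamma>0,\qquad 0\le\delta<1,\qquad 2\gamma+\delta<m-2 .
\end{equation}
We need four lemmas, of which only the last involves $\alpha$. We first describe the singular set and a class of functions that blow up on it.

If $\delta>0$, let $\mathcal A=\{-1,1\}$ and $K=2^{1/\delta}$. If $\delta=0$, let $\mathcal A=\{0\}$ and $K=3$. In both cases $K>2$ and $\rho:=2-K/(K-1)\in(0,1)$. Let $B=\{|x|\le2\}\subset\R^m$, and let $S_ax=ae_1+x/K$ for $a\in\mathcal A$. The balls $S_aB$ are disjoint and contained in $B$.

For a word $w=a_1\cdots a_k$ of length $|w|=k\ge0$, put $S_w=S_{a_1}\circ\dots\circ S_{a_k}$ and $w|j=a_1\cdots a_j$. Let $v\wedge w$ be the length of the longest common prefix of $v$ and $w$. Their distance in the tree of words is $\Delta(v,w)=|v|+|w|-2(v\wedge w)$. The set
\[
\cC=\bigcap_k\bigcup_{|w|=k}S_wB
\]
is a point if $\delta=0$, and a Cantor set of Hausdorff dimension $\delta$ otherwise. Both $\cC$ and the centres $S_w0$ lie on the segment $\{te_1:|t|\le2-\rho\}$.

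For $z\in B\setminus\cC$, let $w(z)$ be the longest word $w$ with $z\in S_wB$, and let $k(z)=|w(z)|$. Then $\dist(z,\cC)\asymp K^{-k(z)}$. Let $\mathcal N(z)$ be the closed ball of centre $z$ and radius $\frac\rho2K^{-k(z)-1}$. If $w=w(z)$, $x\in\mathcal N(z)$ and $0\le j\le k(z)$, then
\begin{equation}
\label{eq:geo}
|S_{w|j}^{-1}x|\le3,\qquad S_v^{-1}x\in E:=\{2-\rho/2\le|s|\le4K\}
\end{equation}
for each word $v=(w|j)a$ that is not a prefix of $w$. This holds because $z\in S_{w|j}B\setminus S_vB$.

For a Schwartz function $\phi$, write $\phi_v=K^{\gamma|v|}\phi\circ S_v^{-1}$. If $v\wedge w=i$ and $|v|=i+t$ with $t\ge1$, then \eqref{eq:geo} gives $|S_v^{-1}x|\ge\frac\rho2K^{t-1}$. Hence $|\nabla^r\phi_v(x)|\le C_rK^{(\gamma+r)i-2t}$, and this is also true for $t=0$. There are at most $K^t$ words with given $i$ and $t$. Summing, we obtain, for the same $w$, $x$ and $j$,
\begin{equation}
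\label{eq:tail}
\sum_{v\wedge w\le j,\ \Delta(v,w|j)\ge t_0}|\nabla^r\phi_v(x)|\le\varepsilon_r(t_0)\,K^{(\gamma+r)j}\qquad(r,t_0\ge0).
\end{equation}
Here $\varepsilon_r(t_0)$ is finite, does not depend on $z$, $x$ or $j$, and tends to $0$ as $t_0\to\infty$.

Write $x=(x_1,x')$, and let $\mathbb B$ be the open unit ball of $\R^{m-1}$. Let $\mathcal P$ be the complex linear span of the functions
\begin{equation}
\label{eq:plane}
x\mapsto\int a(\eta)\,\psi(x_1+\eta\cdot x')\,d\eta,\qquad a\in C_c^\infty(\mathbb B),\quad\widehat\psi\in C_c^\infty(0,\infty).
\end{equation}
The Fourier transform of \eqref{eq:plane} is a constant multiple of $a(\xi'/\xi_1)\xi_1^{1-m}\widehat\psi(\xi_1)$. So $\mathcal P$ consists of Schwartz functions with spectrum in the cone $|\xi'|<\xi_1$, and it is invariant under positive dilations and under multiplication by the coordinates. For $b\in C^\infty(\overline{\mathbb B})$, let $T_b$ be the multiplier with symbol $b(\xi'/\xi_1)$. It replaces $a$ by $ab$ in \eqref{eq:plane}, and it commutes with translations and positive dilations.

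Given an integer $\ell\ge1$, the \emph{colour} $c(w)$ of a word is the pair formed by $|w|$ modulo $\ell$ and the last $\ell$ letters of $w$ (all of $w$, if it is shorter). There are finitely many colours. The colour $c(wv)$ depends only on $c(w)$ and $v$. Distinct words of the same colour are at distance at least $\ell$.

\begin{definition}
A \emph{cascade} is a series
\[
G=\sum_wK^{\gamma|w|}\psi_{c(w)}\circ S_w^{-1},
\]
given by one function $\psi_c\in\mathcal P$ for each colour $c$. Its \emph{branches} are the finitely many series $G^v=\sum_wK^{\gamma|w|}\psi_{c(vw)}\circ S_w^{-1}$. We put
\[
\|G\|=\max_c\|\psi_c\|_{C^1(\{|s|\le3\})}+\max_v\|G^v\|_{C^1(E)} .
\]
For a vector of cascades, $\|G\|$ is the sum over the components.
\end{definition}

These series converge with all derivatives away from $\cC$, and all their derivatives decay rapidly at infinity. They also converge in $L^2(\R^m)$. Indeed, the points $K^kS_w0$ with $|w|=k$ are $4$-separated, so the terms with $|w|=k$ have a sum of norm $O(K^{k(\gamma+(\delta-m)/2)})$. The operators $T_b$ act on cascades by acting on each $\psi_c$. By \eqref{eq:tail},
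\begin{equation}
\label{eq:der}
|\nabla^rG(x)|\le C_{G,r}K^{(\gamma+r)k(x)}\qquad(x\in B\setminus\cC,\ r\ge0).
\end{equation}

The first lemma provides finitely many cascades of which every other cascade is a Lipschitz function.

\begin{lemma}
\label{lem:emb}
If $\ell$ is large enough, there is a vector $f=(f_1,\dots,f_M)$ of cascades such that, for all $x,y\in B\setminus\cC$ and every cascade $G$,
\begin{gather}
\label{eq:lip}
|G(x)-G(y)|\le\|G\|\,|f(x)-f(y)|,\\
\label{eq:low}
|f(x)|\ge K^{\gamma k(x)},\qquad|f(x)-f(y)|\ge\min\{1,K^{(\gamma+1)k(x)}|x-y|\}.
\end{gather}
\end{lemma}

\begin{proof}
It suffices to prove the inequalities up to constant factors, since $f$ can be multiplied by a large number. Below, constants do not depend on $\ell$, and $o(1)$ denotes a quantity that tends to zero as $\ell\to\infty$, uniformly in all points.

For $w=w(z)$, split $G=\sum_{j=0}^{k(z)}G_{w,j}$, where $G_{w,j}$ collects the terms indexed by the words $v$ with $v\wedge w=j$. It consists of the term indexed by $w|j$ and at most two rescaled branches. By \eqref{eq:geo},
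\begin{equation}
\label{eq:piece}
|\nabla^rG_{w,j}|\le C\|G\|K^{(\gamma+r)j}\quad\text{on }\mathcal N(z),\qquad r=0,1.
\end{equation}

By dilation and multiplication by a constant, choose $\chi\in\mathcal P$ with $|\chi|\ge4$ on $B$. Let $\phi(s)=(\chi(s),s_1\chi(s),\dots,s_m\chi(s))$. For $s\in B$ and $s'\in\R^m$ we have $|\chi(s')||s-s'|\le3|\phi(s)-\phi(s')|$. Therefore
\begin{equation}
\label{eq:phi}
|\phi(s)|\ge4,\qquad|\phi(s)-\phi(s')|\ge\min\{1,|s-s'|\}.
\end{equation}
Let $f$ consist of the blocks $f_c=\sum_{c(v)=c}\phi_v$, one for each colour. Call $v$ \emph{near} $w$ if $\Delta(v,w)\le\ell/3$. At most one word of each colour is near a given word.

\emph{Step 1.} We may assume $k:=k(x)\ge k(y)$. Let $w=w(x)$ and $s=S_w^{-1}x$. By \eqref{eq:tail}, $f_{c(w)}(x)=K^{\gamma k}(\phi(s)+o(1))$, which gives the first inequality in \eqref{eq:low}. Put $d=|f(x)-f(y)|$ and $\kappa=\rho/(4K)$. If $d\ge\kappa K^{\gamma k}$ we are done, since $|G(x)|+|G(y)|\le C\|G\|K^{\gamma k}$ by \eqref{eq:piece}.

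Assume $d<\kappa K^{\gamma k}$. By \eqref{eq:tail} applied at $y$, some word $w'$ near $w(y)$ has the colour $c(w)$, and
\[
|\phi_{w'}(y)-K^{\gamma k}\phi(s)|\le2\kappa K^{\gamma k}.
\]
We have $|w'|\le k+\ell/3$ and $|w'|\equiv k$ modulo $\ell$. If $|w'|\le k-\ell$, then $\phi_{w'}(y)=o(1)K^{\gamma k}$, which contradicts the last display. So $|w'|=k$, and \eqref{eq:phi} gives $|S_{w'}^{-1}y-s|\le2\kappa$.

Let $z=S_{w'}s$. Then $w(z)=w'$ and $y\in\mathcal N(z)$. With $t=K^{(\gamma+1)k}|y-z|$, estimates \eqref{eq:piece}, \eqref{eq:phi} and \eqref{eq:tail} give
\begin{equation}
\label{eq:along}
|G(y)-G(z)|\le C\|G\|\,t,\qquad|f_{c(w)}(y)-f_{c(w)}(z)|\ge t/2 .
\end{equation}
If $w'=w$, then $z=x$ and we are done.

\emph{Step 2.} Let $w'\ne w$, and let $j$ be the largest index with $c(w|j)\ne c(w'|j)$. Then $j<k$. The words $w$ and $w'$ have the same letters after position $j$, and their prefixes of length $j+1$ have the same colour. Hence $G_{w,i}(x)=G_{w',i}(z)$ for $i>j$, so that
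\begin{equation}
\label{eq:across}
G(x)-G(z)=\sum_{i\le j}\bigl(G_{w,i}(x)-G_{w',i}(z)\bigr).
\end{equation}
By \eqref{eq:piece} and \eqref{eq:along}, $|G(x)-G(y)|\le C\|G\|(t+K^{\gamma j})$. It remains to prove $t+K^{\gamma j}\le Cd$, which gives both \eqref{eq:lip} and the second inequality in \eqref{eq:low}.

By \eqref{eq:across} and \eqref{eq:tail}, $|f(x)-f(z)|\le CK^{\gamma j}$. With \eqref{eq:along} this gives
\begin{equation}
\label{eq:d1}
d\ge t/2-CK^{\gamma j}.
\end{equation}
Let $a$ be the common letter of $w$ and $w'$ in position $j+1$. If $v$ and $v'$ have the colours $c(w|j)$ and $c(w'|j)$, then $va$ and $v'a$ are distinct words of the same colour, so $\Delta(v,v')\ge\ell-2>2\ell/3$. Thus these two colours never both occur near the same word. By \eqref{eq:across} and \eqref{eq:tail}, it follows that
\[
|f_c(x)-f_c(z)|\ge(4-o(1))K^{\gamma j}\qquad\text{for }c=c(w|j)\text{ and for }c=c(w'|j).
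\]
One of these two colours does not occur near $w'$, and for it \eqref{eq:tail} gives $|f_c(y)-f_c(z)|\le o(1)t$. Hence $d\ge K^{\gamma j}-o(1)t$. Together with \eqref{eq:d1}, this yields $t+K^{\gamma j}\le Cd$ for large $\ell$.
\end{proof}

We fix $\ell$ and $f$ from now on. The second lemma stores all components of $f$ in one scalar cascade. They are approximately recovered by certain multipliers and almost annihilated by the conjugate ones. This is where the last inequality in \eqref{eq:par} is needed.

\begin{lemma}
\label{lem:rand}
\begin{enumerate}
\item[(a)] For every cascade $G$ we have $\|T_bG\|\le C_G\|b\|_{C^m(\overline{\mathbb B})}$.
\item[(b)] For every $\varepsilon>0$ there are complex polynomials $P_1,\dots,P_M$ on $\R^{m-1}$ and a cascade $Z$ such that
\[
\sum_\mu\|T_{\overline{P_\mu}}Z-f_\mu\|<\varepsilon,\qquad\sum_\mu\|T_{P_\mu}Z\|<\varepsilon .
\]
\end{enumerate}
\end{lemma}

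\begin{proof}
By \eqref{eq:par} we can choose $t$ with $\gamma+\frac{1+\delta}2<t<\frac{m-1}2$. Each function in the definition of $\|T_bG\|$ is a finite sum of functions
\[
Y(x)=\int b(\eta)\,u_x(\eta)\,d\eta,\qquad u_x(\eta)=a(\eta)\,g(x_1+\eta\cdot x'),
\]
where the integral is understood as a pairing with a distribution. Either $g$ is a Schwartz function and $|x|\le3$, or $x\in E$ and
\[
g(\tau)=\sum_{w\in W}K^{\gamma|w|}\psi\bigl(K^{|w|}(\tau-\tau_w)\bigr).
\]
Here $W$ is a set of words, $\tau_we_1=S_w0$, and $a$ and $\psi$ are as in \eqref{eq:plane}. We claim that, uniformly in $x$,
\begin{equation}
\label{eq:ux}
\|\nabla_x^ru_x\|_{H^{1-t-r}(\R^{m-1})}\le C,\qquad r=0,1,2 .
\end{equation}

Only the second case needs proof. The terms of $g$ with $|w|=k$ have frequencies comparable to $K^k$, and their sum has $L^2$ norm $O(K^{k(\gamma+(\delta-1)/2)})$. So the series converges in $H^{1-t}(\R)$. If $|x'|\ge\rho/8$, then \eqref{eq:ux} follows by a rotation, a bounded dilation and a translation in $\eta$. If $|x'|<\rho/8$, then $|x_1+\eta\cdot x'|\ge2-3\rho/4$ for $\eta\in\mathbb B$, and on this set the series for $g$ converges with all derivatives. This proves \eqref{eq:ux}, and (a) follows because $t<m$.

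For (b), let $\zeta_{\mu k}$ be independent standard complex Gaussian variables, and put
\[
b_\mu(\eta)=L^{-(m-1)/2}\sum_{k\in\{1,\dots,L\}^{m-1}}\zeta_{\mu k}\,e^{ik\cdot\eta}.
\]
Let $b$ be one of the functions $\overline{b_\mu}b_\nu-\delta_{\mu\nu}$ or $b_\mu b_\nu$, where $\delta_{\mu\nu}$ is the Kronecker symbol. For fixed $\mu,\nu$, the variables $\overline{\zeta_{\mu k}}\zeta_{\nu k'}-\delta_{\mu\nu}\delta_{kk'}$ are orthonormal. The variables $\zeta_{\mu k}\zeta_{\nu k'}$ are orthogonal, apart from the symmetry $k\leftrightarrow k'$ when $\mu=\nu$. So, for a distribution $u$ supported in $\mathbb B$ and $s\ge0$,
\begin{align*}
\mathbb E\Bigl|\int bu\,d\eta\Bigr|^2
&\le2L^{-2(m-1)}\sum_{k,k'}|\widehat u(\pm k-k')|^2\\
&\le2L^{-(m-1)}\sum_{|k|_\infty\le2L}|\widehat u(k)|^2
\le C_sL^{2s-(m-1)}\|u\|^2_{H^{-s}} .
\end{align*}
For polynomials of degree at most two in Gaussian variables, every $L^q$ norm with $q<\infty$ is bounded by a constant $C_q$ times the $L^2$ norm \cite[Theorem~5.10]{Janson}. Put $\beta=\frac{m-1}2-t>0$. By \eqref{eq:ux} and integration in $x$,
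\[
\bigl(\mathbb E\|Y\|^q_{W^{1,q}}\bigr)^{1/q}\le C_qL^{-\beta},\qquad
\bigl(\mathbb E\|Y\|^q_{W^{2,q}}\bigr)^{1/q}\le C_qL^{1-\beta},
\]
with norms taken on $\{|x|\le3\}$ or on $E$. For $q>m$, the Gagliardo--Nirenberg inequality
$\|Y\|_{C^1}\le C\|Y\|_{W^{1,q}}^{1-m/q}\|Y\|_{W^{2,q}}^{m/q}$
now gives $\mathbb E\|Y\|_{C^1}\le C_qL^{m/q-\beta}$. Taking also $q>m/\beta$, we conclude that $\mathbb E\|T_bG\|\to0$ as $L\to\infty$, for every fixed cascade $G$.

Let $Z=\sum_\nu T_{b_\nu}f_\nu$. Then
\[
T_{\overline{b_\mu}}Z-f_\mu=\sum_\nu T_{\overline{b_\mu}b_\nu-\delta_{\mu\nu}}f_\nu,\qquad
T_{b_\mu}Z=\sum_\nu T_{b_\mu b_\nu}f_\nu .
\]
For large $L$, some realization therefore satisfies the required inequalities with $b_\mu$ in place of $P_\mu$. Fix it, together with $Z$. By (a), we may replace each entire function $b_\mu$ by a Taylor polynomial of high degree.
\end{proof}

The third lemma will produce the integrand. It uses the following theorem of Wells \cite{Wells}; see also \cite{ALM}. Let $\Sigma$ be a subset of a Euclidean space $X$, let $\varepsilon>0$, and let $q:\Sigma\to\R$ and $V:\Sigma\to X$ satisfy
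\begin{equation}
\label{eq:wells}
q(\xi')\le q(\xi)+\tfrac12\langle V(\xi)+V(\xi'),\xi'-\xi\rangle+\tfrac\varepsilon4|\xi-\xi'|^2-\tfrac1{4\varepsilon}|V(\xi)-V(\xi')|^2
\end{equation}
for all $\xi,\xi'\in\Sigma$. Then $q$ extends to a function on $X$ whose gradient is $\varepsilon$-Lipschitz and equals $V$ on $\Sigma$.

\begin{lemma}
\label{lem:ext}
There is an absolute constant $C_0\ge1$ with the following property. Let $X$ be a finite-dimensional Euclidean space, $q$ a quadratic form on $X$, and $p:B\setminus\cC\to X$ a smooth map that satisfies bounds of the form \eqref{eq:der}. Suppose that $|p(x)|\to\infty$ as $x\to\cC$ and that, for some $c_0,\varepsilon>0$ and all $x,y$,
\begin{gather*}
|p(x)-p(y)|\ge c_0\min\{1,K^{(\gamma+1)k(x)}|x-y|\},\\
|\nabla q(p(x)-p(y))|\le\varepsilon|p(x)-p(y)| .
\end{gather*}
Then there is $H\in C^\infty(X)$, with bounded derivatives of every order at least two, such that the operator norm of $D^2H$ is at most $C_0\varepsilon$, and $\nabla H(p(x))=\nabla q(p(x))$ for $x$ close to $\cC$.
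\end{lemma}

\begin{proof}
Let $\Sigma$ be the image of $p$ and $V=\nabla q$. Since $q$ is quadratic,
\[
q(\xi')-q(\xi)=\tfrac12\langle V(\xi)+V(\xi'),\xi'-\xi\rangle ,
\]
so \eqref{eq:wells} holds. Let $H_1$ be the extension given by Wells' theorem.

For $x$ close to $\cC$, consider the chart $s\mapsto p(x+K^{-(\gamma+1)k(x)}s)$, $|s|\le1$. By the hypotheses, these charts are uniformly bi-Lipschitz, and their derivatives of each positive order are uniformly bounded. The image of $\{|s|<\frac12\}$ contains all points of $\Sigma$ at distance less than $c_0/2$ from $p(x)$. Every point of $\Sigma$ of large norm is the centre of such a chart. By the inverse function theorem there are therefore $R\ge1$ and $\tau_0>0$ such that, on $\{|\xi|>R,\ \dist(\xi,\Sigma)<\tau_0\}$, the nearest point projection $\pi$ onto $\Sigma$ is smooth and has bounded derivatives of each positive order.

On this set let $H_0(\xi)=q(\xi)-q(\xi-\pi\xi)$. It agrees with $q$ to first order on $\Sigma$, and its derivatives of order at least two are bounded. Let $Q=D^2q$. At a point of $\Sigma$ with tangent projection $\Pi$, we have $D^2H_0=Q-(I-\Pi)Q(I-\Pi)$. The last hypothesis gives $\|Q\Pi\|\le\varepsilon$, so $\|D^2H_0\|\le3\varepsilon$ there. Hence $\|D^2H_0\|\le4\varepsilon$ within a small distance $\tau$ of $\Sigma$.

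Let $H_2$ be the convolution of $H_1$ with an even mollifier of radius $\tau$. Then $\|D^2H_2\|\le\varepsilon$, and the higher derivatives of $H_2$ are bounded. Comparing $H_0$ and $H_2$ with $H_1$ by Taylor's formula, we get
\[
|H_0-H_2|\le3\varepsilon\tau^2,\qquad|\nabla H_0-\nabla H_2|\le6\varepsilon\tau
\]
on $\{|\xi|>R+1,\ \dist(\xi,\Sigma)<\tau\}$. Fix a smooth $\chi_0:\R\to[0,1]$ equal to $1$ on $(-\infty,\frac14]$ and to $0$ on $[\frac12,\infty)$. On this set put
\[
\chi(\xi)=\chi_0\bigl(|\xi-\pi\xi|^2/\tau^2\bigr)\,\chi_0(R+2-|\xi|),
\]
and extend $\chi$ by zero. For small $\tau$ we have $|\nabla\chi|\le C/\tau$ and $\|D^2\chi\|\le C/\tau^2$, with an absolute constant $C$. The function $H=H_2+\chi(H_0-H_2)$ has the required properties.
\end{proof}

We now bring in the fractional derivatives.

\begin{lemma}
\label{lem:core}
There is an integer $n=n(m,\gamma,\delta)$ with the following property. For every $\alpha\in(0,1)$ there are $n$ vectors of $\Z^m$ spanning $\R^m$, a quadratic form $N$ on $\R^n$, a real function $U\in H^\alpha(\R^m)$ and a number $\kappa>0$ such that:
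\begin{enumerate}
\item[(a)] $D^{\alpha*}[DN(D^\alpha v)]=0$ for every real $v\in H^\alpha$, on $\R^m$ and on $\T^m$.
\item[(b)] $U$ and $D^\alpha U$ are smooth outside $\cC$ and decay rapidly at infinity with all their derivatives, and $D^\alpha U$ satisfies \eqref{eq:der}.
\item[(c)] If $e\in C^\infty(B;\R^n)$, $|\nabla e|\le\kappa$ and $p=D^\alpha U+e$, then there is a regular integrand $F$ such that, for all $x\notin\cC$ close to $\cC$,
\[
DF(p(x))=DN(p(x)),\qquad|p(x)|\asymp\dist(x,\cC)^{-\gamma}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:rand}(b) with $\varepsilon=1/(28C_0)$, and let $k_0\ge1$ bound the degrees of the $P_\mu$. Let $\omega_1,\dots,\omega_{n_0}$ be the points of $\Z^{m-1}$ whose coordinates are nonnegative and have sum at most $k_0$. Put $n=2n_0$. None of this depends on $\alpha$. Our directions are $\pm\theta_j$, where $\theta_j=(L,\omega_j)$ and $L>\max|\omega_j|$ is a large integer. They span $\R^m$.

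\emph{Approximation of the multipliers.} Let $s_j(\eta)=(L+\omega_j\cdot\eta)^\alpha$. No nonzero polynomial of degree at most $k_0$ vanishes at all the $\omega_j$. So for each multi-index $\beta$ with $|\beta|\le k_0$ there are real numbers $t_j$ with $\sum_jt_j\omega_j^\nu=\delta_{\nu\beta}$ for all $|\nu|\le k_0$. By the binomial series,
\[
L^{|\beta|-\alpha}\sum_jt_js_j(\eta)\longrightarrow\binom{\alpha}{|\beta|}\frac{|\beta|!}{\beta!}\,\eta^\beta
\quad\text{in }C^m(\overline{\mathbb B})\text{ as }L\to\infty .
\]
The coefficient is nonzero because $\alpha$ is not an integer. Thus, for large $L$, there is a complex $M\times n_0$ matrix $A$ such that $\sum_jA_{\mu j}s_j$ is as close to $P_\mu$ as we wish. As the $s_j$ are real, $\sum_j\overline{A_{\mu j}}s_j$ is equally close to $\overline{P_\mu}$. By Lemma~\ref{lem:rand}(a), we can fix $L$ and $A$ so that the vector of cascades $z=(T_{s_j}Z)_j$ satisfies
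\begin{equation}
\label{eq:Az}
\|\overline Az-f\|\le2\varepsilon,\qquad\|Az\|\le2\varepsilon .
\end{equation}

\emph{The null Lagrangian.} Let $p_j^\pm$ be the coordinates of $\R^n$ that correspond to $\pm\theta_j$. We identify $\R^n$ with $\mathbb C^{n_0}$ through the real linear isomorphism
\[
\zeta_j=\frac{p_j^++p_j^-}{2\cos(\pi\alpha/2)}-i\,\frac{p_j^+-p_j^-}{2\sin(\pi\alpha/2)} .
\]
The $j$th complex component of $D^\alpha$ then has the real symbol $2(\theta_j\cdot\xi)_+^\alpha$. Define
\[
N(\zeta)=|\overline A\zeta|^2-|A\zeta|^2 .
\]
The operators $\overline AD^\alpha$ and $AD^\alpha$ have conjugate symbols. By Plancherel's theorem, $\int N(D^\alpha v)\,dx=0$ for every real $v\in H^\alpha$. Polarization gives (a).

Let $W$ be obtained from $Z$ by the multiplier $\xi_1^{-\alpha}$. This multiplier preserves $\mathcal P$, so $W$ is a series like a cascade, with weights $K^{(\gamma-\alpha)|w|}$. Put $U=\operatorname{Re}W$. We have $\theta_j\cdot\xi>0$ on the spectrum of $W$, and $\theta_j\cdot\xi<0$ on that of $\overline W$. Hence $D^\alpha U=z$, and (b) follows.

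\emph{The integrand.} Write $[g]=g(x)-g(y)$ for $x,y\in B\setminus\cC$. By \eqref{eq:low}, $|[f]|\ge|x-y|/4$, so $|[e]|\le C\kappa|[f]|$. If $\kappa$ and another constant $\nu>0$ are small, then \eqref{eq:lip} and \eqref{eq:Az} give
\[
|\overline A[p]-[f]|\le3\varepsilon|[f]|,\qquad|A[p]|\le3\varepsilon|[f]|,\qquad\nu|[p]|\le\varepsilon|[f]| .
\]
Give $\mathbb C^{n_0}$ the Euclidean norm defined by $|\zeta|_*^2=|\overline A\zeta|^2+|A\zeta|^2+\nu^2|\zeta|^2$, and let
\[
q(\zeta)=N(\zeta)-|\zeta|_*^2=-2|A\zeta|^2-\nu^2|\zeta|^2 .
\]
Then $|[p]|_*\ge\frac12|[f]|$. Keeping $y$ fixed and using \eqref{eq:low} and \eqref{eq:der}, we get $|p(x)|\asymp K^{\gamma k(x)}\asymp\dist(x,\cC)^{-\gamma}$ near $\cC$. Moreover, the gradient of $q$ for the norm $|\cdot|_*$ satisfies
\[
|\nabla q([p])|_*\le4|A[p]|+2\nu|[p]|\le14\varepsilon|[f]|\le28\varepsilon|[p]|_* .
\]
So Lemma~\ref{lem:ext} applies, and gives a function $H$ whose Hessian has norm at most $28C_0\varepsilon=1$. The integrand $F=|\cdot|_*^2+H$ is regular, and $DF=DN$ at $p(x)$ for $x$ close to $\cC$.
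\end{proof}

We can now prove the main result.

\begin{theorem}
\label{thm:MR}
Let $m\ge3$, $\gamma>0$, $0\le\delta<1$ and $2\gamma+\delta<m-2$. There is an integer $n=n(m,\gamma,\delta)$ such that, for every $\alpha\in(0,1)$, some regular problem \eqref{eq:J} with $n$ directions in $\Z^m$ has a minimizer $u$ with the following properties.
\begin{enumerate}
\item[(a)] The singular set $\cC'$ of $u$ is compact and has Hausdorff dimension $\delta$. It is a point if $\delta=0$ and a Cantor set otherwise.
\item[(b)] $u$ and $D^\alpha u$ are smooth outside $\cC'$, and $|D^\alpha u(x)|\asymp\dist(x,\cC')^{-\gamma}$ near $\cC'$.
\item[(c)] $u\notin L^q(\T^m)$ whenever $1\le q\le\infty$ and $\gamma>\alpha+m/q$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take the objects given by Lemma~\ref{lem:core}. For large $R$, let $\cC'=\cC/R$ and
\[
u(x)=R^{-\alpha}\sum_{k\in\Z^m}U(Rx+2\pi Rk)-\text{const},
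\]
with the constant chosen so that $u$ has mean zero. Comparing Fourier coefficients, we find
\[
D^\alpha u(x)=(D^\alpha U+e)(Rx),\qquad e=\sum_{k\ne0}D^\alpha U(\,\cdot+2\pi Rk).
\]
By Lemma~\ref{lem:core}(b), $u\in H^\alpha(\T^m)$, both $u$ and $D^\alpha u$ are smooth outside $\cC'$, and $|\nabla e|\le\kappa$ on $B$ when $R$ is large. Let $F$ be given by Lemma~\ref{lem:core}(c). Properties (a) and (b) follow.

The field $\sigma=DF(D^\alpha u)-DN(D^\alpha u)$ is smooth outside the null set $\cC'$ and vanishes near it. So $\sigma\in C^\infty(\T^m;\R^n)$, and $h:=D^{\alpha*}\sigma$ is smooth and has mean zero. By Lemma~\ref{lem:core}(a), $u$ solves \eqref{eq:EL}. It is therefore the minimizer of $J$.

To prove (c), take a point at a small distance $r$ from $\cC'$. There $|D^\alpha u|\asymp r^{-\gamma}$, and nearby $|\nabla D^\alpha u|\le Cr^{-\gamma-1}$. Let $\varphi$ be a standard mollifier centred at this point, whose radius is a small fixed multiple of $r$. Then $|\int\varphi\,D^\alpha u\,dx|\ge cr^{-\gamma}$ with $c>0$. On the other hand, splitting the last integral in \eqref{eq:RL} at $t=r$ gives $\|D^\alpha_{-\theta}\varphi\|_{q'}\le Cr^{-\alpha-m/q}$, where $q'$ is the conjugate exponent. Thus $r^{-\gamma}\le C\|u\|_q\,r^{-\alpha-m/q}$. Letting $r\to0$ proves (c).
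\end{proof}

\begin{remark}
\label{rem:lift}
Minimizers can be lifted to higher dimensions. Let $\mathsf M$ be an integer $m\times d$ matrix of rank $m$. It induces a measure-preserving submersion $\T^d\to\T^m$, and Fourier series show that
\[
D^\alpha_\vartheta(v\circ\mathsf M)=(D^\alpha_{\mathsf M\vartheta}v)\circ\mathsf M .
\]
Let $\vartheta_1,\dots,\vartheta_{n'}$ span $\R^d$, with $\mathsf M\vartheta_j=\theta_j$ for $j\le n$ and $\mathsf M\vartheta_j=0$ for $j>n$. If $u$ solves \eqref{eq:EL}, then $u\circ\mathsf M$ solves the Euler--Lagrange equation of the regular problem with directions $\vartheta_j$, integrand $F(p_1,\dots,p_n)+\sum_{j>n}p_j^2$ and datum $h\circ\mathsf M$. For the minimizers of Theorem~\ref{thm:MR}, the new singular set is $\mathsf M^{-1}\cC'$, which has dimension $d-m+\delta$.
\end{remark}

\begin{corollary}
\label{cor:class}
Fix $\alpha\in(0,1)$ and $m\ge1$, and consider all regular problems on $\T^m$, with all finite spanning families of directions.
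\begin{enumerate}
\item[(a)] All minimizers are smooth if and only if $m\le2$.
\item[(b)] All minimizers are bounded if and only if $m\le2+2\alpha$.
\item[(c)] If $m\ge3$, a number $s$ is the Hausdorff dimension of the nonempty singular set of some minimizer if and only if $0\le s<m-2$.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorem~\ref{thm:pos} gives one implication in each statement. Theorem~\ref{thm:MR} gives the other one in (a). It also gives the other one in (b), on taking $\delta=0$, $\alpha<\gamma<(m-2)/2$ and $q=\infty$. For (c), write $s=i+\delta$ with $i$ an integer and $0\le\delta<1$. Then $m-i\ge3$. Apply Theorem~\ref{thm:MR} in dimension $m-i$ with a small $\gamma$, and lift the minimizer by the coordinate projection $\T^m\to\T^{m-i}$, as in Remark~\ref{rem:lift}.
\end{proof}

\section{Two Illustrative Examples}
\label{sec:5}

In high dimension, oblique directions and right derivatives are unnecessary. Singularities already occur for the most common multiple integral of the fractional calculus of variations.

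\begin{corollary}
\label{cor:partial}
For every $q\in(2,\infty]$ there is an integer $d_0(q)$ with the following property. For all $d\ge d_0(q)$ and all $\alpha\in(0,1)$, there are a regular integrand $F$ on $\R^d$ and a function $h\in C^\infty(\T^d)$ of mean zero such that the minimizer of
\[
\int_{\T^d}\bigl[F(D^\alpha_{e_1}u,\dots,D^\alpha_{e_d}u)-hu\bigr]\,dx
\]
does not belong to $L^q$. In particular, it is unbounded.
\end{corollary}

\begin{proof}
Choose $m$ so large that $\gamma:=1+m/q<(m-2)/2$, and put $d_0(q)=n(m,\gamma,0)$. The minimizer in Theorem~\ref{thm:MR} is not in $L^q$. Lift it by Remark~\ref{rem:lift}, with $\vartheta_j=e_j$ and the matrix $\mathsf M$ whose columns are $\theta_1,\dots,\theta_n,0,\dots,0$.
\end{proof}

The second example has Dirichlet conditions. Here we also allow a smooth term that is linear in the derivatives.

\begin{corollary}
Assume \eqref{eq:par}, and let $0<\alpha<1$ and $\Omega\subset\R^m$ be a nonempty bounded open set. There are finitely many directions, a regular integrand $F$, and smooth functions $g:\R^m\to\R^n$ and $h:\R^m\to\R$ with the following property. Among real $v\in H^\alpha(\R^m)$ that vanish outside $\Omega$, the functional
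\[
\int_\Omega\bigl[F(D^\alpha v)-g\cdot D^\alpha v-hv\bigr]\,dx
\]
has a unique minimizer $u$. It has compact support in $\Omega$, it is smooth outside a nonempty compact set $\cC'\subset\Omega$ of dimension $\delta$, and $|D^\alpha u|\asymp\dist(\cdot,\cC')^{-\gamma}$ near $\cC'$.
\end{corollary}

\begin{proof}
Take the objects given by Lemma~\ref{lem:core}. Let $\chi(x)=\chi_0(x/R)$, where $\chi_0\in C_c^\infty(\R^m)$ is real and equals $1$ near the origin, and put $u=\chi U$. As $R\to\infty$, $u-U$ tends to zero in the Schwartz space. So for large $R$, Lemma~\ref{lem:core}(c) applies to $p=D^\alpha u$ and gives $F$. The statement is invariant under translations and dilations, so we may assume that $\Omega$ contains the support of $\chi$. Put
\[
g=DF(p)-\chi\,DN(p),\qquad h=D^{\alpha*}\bigl[(\chi-1)DN(p)\bigr].
\]
The function $g$ vanishes near $\cC$, and $(\chi-1)DN(p)$ lies in every $H^s(\R^m)$. So $g$ and $h$ are smooth. For every admissible $\varphi$, Lemma~\ref{lem:core}(a) gives
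\[
\int_\Omega(DF(p)-g)\cdot D^\alpha\varphi\,dx=\int_{\R^m}\chi\,DN(p)\cdot D^\alpha\varphi\,dx=\int_\Omega h\varphi\,dx .
\]
By convexity, $u$ is a minimizer. If $u+\varphi$ is another one, then $D^\alpha\varphi=0$ in $\Omega$, so $\int\varphi\,D^\alpha_{\theta_1}\varphi\,dx=0$. This integral is a positive multiple of $\int|\theta_1\cdot\xi|^\alpha|\widehat\varphi|^2\,d\xi$, and hence $\varphi=0$.
\end{proof}

\section{Conclusions}
\label{sec:6}

For scalar periodic problems with Riemann--Liouville derivatives along arbitrary finite spanning families of directions, the strengthened Legendre condition guarantees smooth minimizers only in dimensions one and two. In higher dimensions, the restrictions given by Theorem~\ref{thm:pos} on the dimension of the singular set and on unboundedness are the exact ones. This holds for every $\alpha\in(0,1)$, however close to $1$. The difference from the classical case is visible in the proof of Lemma~\ref{lem:core}. The coefficients $\binom\alpha k$ never vanish, so derivatives along nearby directions generate multipliers of every degree, whereas for $\alpha=1$ they generate only the gradient.

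Some questions remain open. We have not estimated the number of directions, and our integrands are smooth but are not claimed to be analytic. For Lagrangians that depend only on the left partial derivatives, minimizers of regular problems are smooth in dimension at most two, and can be unbounded from the dimension $d_0(\infty)$ of Corollary~\ref{cor:partial} onwards. We do not know the first dimension in which such Lagrangians have singular minimizers.

\begin{thebibliography}{99}

\bibitem{AMT} R. Almeida, A. B. Malinowska and D. F. M. Torres, A fractional calculus of variations for multiple integrals with application to vibrating string, J. Math. Phys. 51 (2010), 033503.

\bibitem{Assouad} P. Assouad, Plongements lipschitziens dans $\R^n$, Bull. Soc. Math. France 111 (1983), 429--448.

\bibitem{ALM} D. Azagra, E. Le Gruyer and C. Mudarra, Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces, J. Funct. Anal. 274 (2018), 3003--3032.

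\bibitem{BS} A. Bhattacharya and A. Skorobogatova, A singular minimizer of a uniformly convex Hessian-dependent functional, arXiv:2611.20396.

\bibitem{BF} L. Bourdin and R. A. C. Ferreira, Legendre's necessary condition for fractional Bolza functionals with mixed initial/final constraints, arXiv:2005.05609.

\bibitem{BOT} L. Bourdin, T. Odzijewicz and D. F. M. Torres, Existence of minimizers for fractional variational problems containing Caputo derivatives, arXiv:1208.2363.

\bibitem{CCV} L. Caffarelli, C. H. Chan and A. Vasseur, Regularity theory for parabolic nonlinear integral operators, J. Amer. Math. Soc. 24 (2011), 849--869.

\bibitem{DG} E. De Giorgi, Sulla differenziabilit\`a e l'analiticit\`a delle estremali degli integrali multipli regolari, Mem. Accad. Sci. Torino Cl. Sci. Fis. Mat. Nat. (3) 3 (1957), 25--43.

\bibitem{ER} V. J. Ervin and J. P. Roop, Variational solution of fractional advection dispersion equations on bounded domains in $\R^d$, Numer. Methods Partial Differential Equations 23 (2007), 256--281.

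\bibitem{EG} L. C. Evans and R. F. Gariepy, \emph{Measure Theory and Fine Properties of Functions}, CRC Press, 1992.

\bibitem{FS} X. Feng and M. Sutton, On a new class of fractional calculus of variations and related fractional differential equations, arXiv:2107.04134.

\bibitem{Grafakos} L. Grafakos, \emph{Classical Fourier Analysis}, 3rd ed., Springer, 2014.

\bibitem{Janson} S. Janson, \emph{Gaussian Hilbert Spaces}, Cambridge University Press, 1997.

\bibitem{Kassmann} M. Kassmann, A priori estimates for integro-differential operators with measurable kernels, Calc. Var. Partial Differential Equations 34 (2009), 1--21.

\bibitem{KS} C. Kreisbeck and H. Sch\"onberger, Quasiconvexity in the fractional calculus of variations: characterization of lower semicontinuity and relaxation, arXiv:2104.04833.

\bibitem{LT} M. J. Lazo and D. F. M. Torres, The Legendre condition of the fractional calculus of variations, Optimization 63 (2014), 1157--1165; arXiv:1312.4714.

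\bibitem{MBB} M. M. Meerschaert, D. A. Benson and B. B\"aumer, Multidimensional advection and fractional dispersion, Phys. Rev. E 59 (1999), 5026--5028.

\bibitem{Meyers} N. G. Meyers, An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations, Ann. Scuola Norm. Sup. Pisa (3) 17 (1963), 189--206.

\bibitem{Mooney} C. Mooney, Hilbert's 19th problem revisited, arXiv:2106.02507.

\bibitem{MS} C. Mooney and O. Savin, Some singular minimizers in low dimensions in the calculus of variations, Arch. Ration. Mech. Anal. 221 (2016), 1--22.

\bibitem{Nash} J. Nash, Continuity of solutions of parabolic and elliptic equations, Amer. J. Math. 80 (1958), 931--954.

\bibitem{Necas} J. Ne\v{c}as, Example of an irregular solution to a nonlinear elliptic system with analytic coefficients and conditions for regularity, in \emph{Theory of Nonlinear Operators}, Akademie-Verlag, Berlin, 1977, 197--206.

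\bibitem{OMT} T. Odzijewicz, A. B. Malinowska and D. F. M. Torres, Fractional calculus of variations of several independent variables, arXiv:1308.4585.

\bibitem{Riewe} F. Riewe, Nonconservative Lagrangian and Hamiltonian mechanics, Phys. Rev. E 53 (1996), 1890--1899.

\bibitem{SKM} S. G. Samko, A. A. Kilbas and O. I. Marichev, \emph{Fractional Integrals and Derivatives}, Gordon and Breach, 1993.

\bibitem{SY1} V. \v{S}ver\'ak and X. Yan, A singular minimizer of a smooth strongly convex functional in three dimensions, Calc. Var. Partial Differential Equations 10 (2000), 213--221.

\bibitem{SY2} V. \v{S}ver\'ak and X. Yan, Non-Lipschitz minimizers of smooth uniformly convex functionals, Proc. Natl. Acad. Sci. USA 99 (2002), 15269--15276.

\end{thebibliography}

\end{document}
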